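\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\half}{\tfrac12}

\title{Global Eradication Above the Epidemic Threshold in a Networked SIS Epidemic--Opinion Model with Higher-Order Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the higher-order SIS epidemic--opinion model of Samadi, Caiza, Gracy, and Par\'e, a disease with $\cR_{\max}>1$ invades a skeptical population. We ask whether it can nevertheless die out from every initial condition, and we determine the undirected opinion graphs on which this is possible. Let $L$ be the opinion Laplacian. If every diagonal entry of $(I+L)^{-1}$ exceeds $1/2$, it is impossible for all epidemic parameters. On every other graph it occurs, with any prescribed $\cR_{\max}>1$, for suitable heterogeneous rates and directed contact weights, and it survives small changes of these parameters. In the systems we construct, higher-order transmission causes the eradication: when it is removed, small outbreaks in a skeptical population persist forever. For homogeneous rates and pairwise contacts with equal row and column sums, we also prove that no disease-free opinion equilibrium lowers the reproduction number below its value at neutral opinions. This bound is asymptotically sharp.
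\end{abstract}

\section{Introduction}\label{sec:introduction}

In the classical susceptible--infected--susceptible (SIS) model on a strongly connected network, a disease that can invade also persists \cite{lajmanovich}. Higher-order interactions (HOIs) add group transmission, which only increases infection and can sustain a disease below the invasion threshold \cite{iacopini,cisneros}. Protective behavior is not usually expected to reverse this picture, because a response driven by prevalence fades as the disease becomes rare \cite{geoffard}.

She, Liu, Sundaram, and Par\'e \cite{she} coupled the pairwise SIS model to antagonistic opinion dynamics \cite{altafini} whose edge signs follow the current opinions. They found healthy equilibria with lasting disagreement and proved extinction when $\cR_{\max}\le1$, where $\cR_{\max}$ is the reproduction number of a fully skeptical population. For stronger diseases they proposed to reshape opinions from outside. Samadi, Caiza, Gracy, and Par\'e \cite{samadi} added HOIs, obtaining the HOI-SIOS model. Their condition for global eradication implies $\cR_{\max}<1$, and it becomes harder to satisfy as higher-order transmission grows. For $\cR_{\max}>1$ they showed that the skeptical healthy equilibrium is unstable.

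Instability of that equilibrium does not settle the fate of the disease, because an outbreak may leave behind a disagreement that outlasts it. We therefore ask: \emph{on which opinion graphs can a disease with $\cR_{\max}>1$ die out from every initial condition, with no intervention?}

The closest work we know is that of Plank et al.\ \cite{plank}. For a well-mixed model with complex behavioral contagion, they showed by bifurcation analysis and simulation that an outbreak can trigger self-sustaining protection, so that a larger reproduction number can lead to elimination. That general mechanism is therefore not new here. Behavioral hysteresis also appears in \cite{guan}, and adaptive behavior under higher-order contagion in \cite{mancastroppa}. We add an exact network criterion, with a proof covering all solutions of a discontinuous system of arbitrary dimension. Our results, all for symmetric opinion weights, are the following.
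\begin{enumerate}[label=(\roman*)]
\item An opinion graph with Laplacian $L$ admits epidemic parameters with $\cR_{\max}>1$ and global eradication if and only if $\min_i[(I+L)^{-1}]_{ii}\le1/2$ (Theorems~\ref{thm:persistence} and~\ref{thm:eradication}). For an unweighted graph, this means that some community has at least two neighbors.
\item On each such graph, we construct an open set of heterogeneous parameters with this property, in which $\cR_{\max}$ takes any prescribed value above one. Deleting the HOIs from these systems makes small outbreaks in a skeptical population persist (Theorem~\ref{thm:eradication}).
\item For homogeneous rates and pairwise contacts with equal row and column sums, we bound the protection that disagreement can provide. The bound is sharp as the number of communities grows (Theorem~\ref{thm:neutral}).
\end{enumerate}

\textit{Notation:} We write $[n]=\{1,\ldots,n\}$. The zero vector, all-ones vector, and identity matrix are $\zero$, $\one$, and $I$, and $\one_S$ is the indicator vector of $S\subseteq[n]$. Inequalities and absolute values of vectors are entrywise, and $x\gg\zero$ means that all entries are positive. The spectral radius is $\rho(\cdot)$. We set $\sgn_m(s)=1$ for $s\ge0$ and $\sgn_m(s)=-1$ otherwise.

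\section{Model Formulation}\label{sec:model}

\subsection{Coupled HOI-SIOS Dynamics}

Community $i\in[n]$ has infected fraction $x_i\in[0,1]$ and opinion $o_i\in[-\half,\half]$. We call it \emph{concerned} if $o_i\ge0$ and \emph{skeptical} otherwise. Put $\eta=o+\half\one$, $\sigma_i=\sgn_m(o_i)$, $\Phi=\diag(\sigma)$, and $X=\diag(x)$. The model of \cite{samadi} is
\begin{subequations}\label{eq:model}
\begin{align}
\dot x&=-\mathcal D(o)x+(I-X)\big(\mathcal B_1(o)Ax+\mathcal B_2(o)\mathcal A_2(x)\big),\label{eq:x}\\
\dot o&=x-(I+\Phi L\Phi)o-\half\one,\label{eq:o}
\end{align}
\end{subequations}
where $[\mathcal A_2(x)]_i=x^\top B_ix$ and, for $q\in\{1,2\}$,
\begin{align*}
\mathcal D(o)&=\diag\big(\gamma^{\min}+(\gamma_i-\gamma^{\min})\eta_i\big),\\
\mathcal B_q(o)&=\diag\big(\beta_{iq}-(\beta_{iq}-\beta_q^{\min})\eta_i\big).
\end{align*}
The following assumption is in force throughout.

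\begin{assumption}\label{ass:basic}
For all $i$ and $q$, we have $\gamma_i\ge\gamma^{\min}>0$ and $\beta_{iq}\ge\beta_q^{\min}\ge0$. The matrices $A$ and $B_i$ are nonnegative. The matrix $L$ is the Laplacian of an opinion graph with weights $w_{ij}=w_{ji}\ge0$ and degrees $k_i=\sum_{j\ne i}w_{ij}$.
\end{assumption}

We call the rates and the entries of $A,B_1,\ldots,B_n$ the \emph{epidemic parameters}. As in \cite{samadi}, a solution is an absolutely continuous function satisfying \eqref{eq:model} almost everywhere (a.e.). It need not be unique. We consider solutions in the positively invariant set $\overline{\mathbf D}=[0,1]^n\times[-\half,\half]^n$ \cite[Lemma~1]{samadi}. The component $x$ is continuously differentiable, since the right-hand side of \eqref{eq:x} is continuous.

Define
\[
\cR(o)\coloneqq\rho\big(\mathcal D(o)^{-1}\mathcal B_1(o)A\big),
\]
and let $\cR_{\max}=\cR(-\half\one)$ and $\cR_{\min}=\cR(\half\one)$. We use the standard fact that the spectral abscissa of the Metzler matrix $-\mathcal D(o)+\mathcal B_1(o)A$ has the sign of $\cR(o)-1$.

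\begin{definition}[Self-eradication]
System~\eqref{eq:model} is \emph{self-eradicating} if $\cR_{\max}>1$ and $x(t)\to\zero$ along every solution in $\overline{\mathbf D}$.
\end{definition}

Set
\[
H=I+L,\quad u=|o|,\quad c=x-\half\one,\quad p=\Phi c,
\]
and $m_i=\sum_{j\ne i}w_{ij}u_j\in[0,k_i/2]$. Then \eqref{eq:o} reads
\begin{equation}\label{eq:node}
\dot o_i=c_i+\sigma_im_i-(1+k_i)o_i.
\end{equation}

\begin{remark}[Existence of solutions]
A solution starts from every point of $\overline{\mathbf D}$. To see this, consider for fixed $\sigma$ the polynomial system consisting of \eqref{eq:x} and $\dot u=\Phi c-Hu$, with $o=\Phi u$. Choose the signs of the initially zero opinions by induction on $\ell\ge0$: at the first order $\ell$ for which $c_i^{(\ell)}(0)$ or $m_i^{(\ell)}(0)$ is nonzero, set $\sigma_i=\sgn_m(c_i^{(\ell)}(0))$. Derivatives through order $\ell$ do not depend on the signs still unassigned, and inductively the first nonzero derivative of each $u_i$ is positive. If $\sigma_i$ is never assigned, then $u_i\equiv0$, and we take $\sigma_i=1$. This gives a local solution. Since the vector field is bounded on $\overline{\mathbf D}$, maximal solutions are global.
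\end{remark}

\subsection{The Forest Matrix}

The matrix $\Omega=[\omega_{ij}]\coloneqq H^{-1}$ is known as the forest matrix, or the doubly stochastic matrix, of the graph \cite{chebotarev,merris}. Our criterion involves
\[
\omega_*\coloneqq\min_{i\in[n]}\omega_{ii}.
\]
The following properties are standard.

\begin{lemma}[Forest matrix]\label{lem:forest}
The matrix $\Omega$ is symmetric and nonnegative, and $\Omega\one=\one$. We have $\omega_{ij}>0$ exactly when $i$ and $j$ lie in the same component. If $\Omega\xi$ has a maximal entry at $j$, then $[\Omega\xi]_j\le\xi_j$. In particular, $\omega_{ij}<\omega_{ii}$ for $j\ne i$.
\end{lemma}

\begin{proof}
For $t>0$, the matrix $e^{-Ht}$ is positive within components and zero between them, and $e^{-Ht}\one=e^{-t}\one$. The first claims follow from $\Omega=\int_0^\infty e^{-Ht}dt$. At a maximal entry of $v=\Omega\xi$ we have $\xi_j-v_j=[Lv]_j\ge0$. For the last claim take $\xi=\one_{\{i\}}$.
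\end{proof}

\section{Switching and Convergence of Opinions}\label{sec:switching}

We first show that the local prevalence restricts the direction in which an opinion can change sign.

\begin{lemma}[Switching rule]\label{lem:switch}
Along every solution:
\begin{enumerate}[label=(\roman*)]
\item while $x_i\le\half$, the inequality $o_i<0$ is preserved;
\item while $x_i\ge\half$, the inequality $o_i>0$ is preserved;
\item the times at which $o_i=0$ and $x_i>\half$ form a null set;
\item $\dot u=p-Hu$ a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
In cases (i) and (ii), equation \eqref{eq:node} gives $\dot u_i\ge-(1+k_i)u_i$ as long as $o_i$ keeps its sign, so $u_i$ cannot reach zero. At almost every zero of $o_i$ we have $\dot o_i=\dot u_i=0$, and hence $c_i=-m_i\le0$. This proves (iii). It also shows that $\dot u_i=\sigma_i\dot o_i$ a.e., which gives (iv).
\end{proof}

Thus a switch can only increase the input $p$. This yields a bound on the tracking error $\tilde u\coloneqq u-\Omega p$ that needs no information on the number or spacing of the switches.

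\begin{lemma}[Tracking bound]\label{lem:tracking}
Along every solution and for every $T\ge0$,
\[
\int_0^T\|\tilde u\|_1\,dt\le3n+2\int_0^T\|\dot x\|_1\,dt.
\]
\end{lemma}

\begin{proof}
For every $t$ and almost every $s<t$, we claim that
\begin{equation}\label{eq:onesided}
p_i(s)-p_i(t)\le\int_s^t|\dot x_i|.
\end{equation}
If $c_i$ has a zero in $[s,t]$, then the integral is at least $|c_i(s)|+|c_i(t)|$. Otherwise Lemma~\ref{lem:switch}(i)--(iii) gives $\sigma_i(s)c_i(t)\le\sigma_i(t)c_i(t)$, so the left-hand side is at most $|c_i(s)-c_i(t)|$. This proves the claim.

By Lemma~\ref{lem:switch}(iv),
\begin{align*}
\tilde u(t)={}&e^{-Ht}\big(u(0)-\Omega p(t)\big)\\
&+\int_0^te^{-H(t-s)}\big(p(s)-p(t)\big)ds.
\end{align*}
Let $\tilde u^+$ be the positive part of $\tilde u$. Using \eqref{eq:onesided} and $\one^\top e^{-Ht}=e^{-t}\one^\top$, and exchanging the order of integration, we obtain
\[
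\one^\top\tilde u^+(t)\le ne^{-t}+\int_0^te^{-(t-s)}\|\dot x(s)\|_1ds.
\]
Hence $\int_0^T\one^\top\tilde u^+\le n+\int_0^T\|\dot x\|_1$. Finally, $\one^\top\tilde u=-\one^\top\dot u$, so $\|\tilde u\|_1=2\,\one^\top\tilde u^++\one^\top\dot u$. The last term integrates to at most $n/2$.
\end{proof}

Since $o_i=\sigma_i[\Omega p]_i+\sigma_i\tilde u_i$, we have the identity
\begin{equation}\label{eq:excess}
\eta_i=[\Omega x]_i+\Delta_i+\sigma_i\tilde u_i,
\end{equation}
where
\[
\Delta_i\coloneqq\sum_{j:\,\sigma_j\ne\sigma_i}\omega_{ij}(1-2x_j).
\]
The term $[\Omega x]_i$ is the concern produced by prevalence. The term $\Delta_i$ is the contribution of disagreement, and it need not vanish with the disease.

Part (i) of the next result is essentially \cite[Theorem~1]{she}. Part (ii) supplies the convergence of opinions, which was not established in \cite{samadi}.

\begin{proposition}[Limits after eradication]\label{prop:limit}
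\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The healthy equilibria $(\zero,o^*)$ correspond to the sets $S\subseteq[n]$ with $h\coloneqq\Omega\one_S\le\half\one$. Here $S$ is the concerned set, $\eta_i^*=1-h_i$ on $S$, and $\eta_i^*=h_i$ off $S$.
\item If $x(t)\to\zero$, then the solution converges to a healthy equilibrium $(\zero,o^*)$. If also $x(t)\gg\zero$ at some time, then $\cR(o^*)\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $x=\zero$ and concerned set $S$, the equation $Hu=p$ has the unique solution $u=\half\one-h$, which must be nonnegative. Conversely, if $u\ge\zero$, then $[Hu]_i=\half$ forces $u_i>0$ for $i\notin S$, so the signs are consistent. This proves (i).

If $x\to\zero$, then $\sigma$ is eventually constant by Lemma~\ref{lem:switch}(i). Thus $u\to\half\one-\Omega\one_S$ for the final concerned set $S$, and (i) applies. Suppose that $\cR(o^*)>1$. For small $\tau>0$, the Metzler matrix
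\[
M=-(1+\tau)\mathcal D(o^*)+(1-\tau)\mathcal B_1(o^*)A
\]
has positive spectral abscissa, and $\dot x\ge Mx$ for large $t$. Since $x\gg\zero$ is preserved, this contradicts $x\to\zero$.
\end{proof}

\section{Persistence and Global Eradication}\label{sec:main}

\subsection{Persistence Regime}

When $\omega_*>\half$, no community can stay concerned for long at low prevalence. Write $\beta_1=\diag(\beta_{11},\ldots,\beta_{n1})$.

\begin{theorem}[Persistence]\label{thm:persistence}
Suppose that $\omega_*>\half$ and $\cR_{\max}>1$. Then there is $\ell>0$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\limsup_{t\to\infty}\|x(t)\|_\infty\ge\ell$ whenever $x(0)\gg\zero$;
\item if $\beta_1A$ is irreducible, then $\liminf_{t\to\infty}\|x(t)\|_\infty\ge\ell$ whenever $x(0)\ne\zero$.
\end{enumerate}
Without the condition on $\omega_*$, the same conclusions hold for solutions along which all communities remain skeptical.
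\end{theorem}

\begin{proof}
Let $v\ge\zero$ be a left Perron vector of $\beta_1A$, and put $V=v^\top x$ and $\hat\gamma=\max_i\gamma_i$. We always have $\dot V\ge-\hat\gamma V$. Fix a small $\tau\in(0,\half)$. When $x\le\tau\one$ and $\eta\le2\tau\one$,
\begin{align*}
\dot V&\ge\big[(1-\tau)(1-2\tau)\gamma^{\min}\cR_{\max}-\gamma^{\min}-2\tau\hat\gamma\big]V\\
&\ge\tau V.
\end{align*}
We may also assume that $(1-\tau)(\omega_*-\tau)>\half$. Put $T=\ln(1/\tau)$.

Consider an interval of length at least $2T$, starting at time $s$, on which $x\le\tau\one$. The vector $h=\half\one-u\in[0,\half]^n$ satisfies $\dot h=(\half\one-p)-Hh$, with a nonnegative input. If $i$ is concerned at time $s+T$, then it is concerned on all of $[s,s+T]$ by Lemma~\ref{lem:switch}(i). Its input is then at least $1-\tau$, so
\[
h_i(s+T)\ge(1-\tau)(\omega_{ii}-e^{-T})>\half,
\]
which is impossible. Hence all communities are skeptical from time $s+T$ to the end of the interval. There $\dot\eta=x-H\eta$, so $\eta\le2\tau\one$ and $\dot V\ge\tau V$ from time $s+2T$ on. For solutions that remain skeptical, this last step applies directly.

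If $V(0)>0$, such an interval cannot be unbounded, which proves (i). In case (ii), normalize $\min_iv_i=1$, so that $V\ge\|x\|_\infty$. Then $V\ge\tau$ at some time, and afterwards $V\ge\tau e^{-2\hat\gamma T}$.
\end{proof}

\subsection{Construction of the Epidemic Parameters}\label{subsec:construction}

For the rest of this section, fix an opinion graph with $\omega_*\le\half$ and a number $\cR>1$. We build an epidemic that grows while one component of the graph agrees in sign and declines under any disagreement there. Its growth forces one community to switch, and this switch is permanent.

Label the communities so that $\omega\coloneqq\omega_{11}\le\half$, and let $\cC$ be the component containing $1$. By Lemma~\ref{lem:forest}, $|\cC|\ge3$, and we may assume that $2\in\cC$. For $\xi=(1,0,y,\ldots,y)^\top$,
\[
[\Omega\xi]_1=\omega+(1-\omega-\omega_{12})y.
\]
This is at most $\half$ at $y=0$ and exceeds $\half$ at $y=\half$, so it equals $\half$ at some $y_0\in[0,\half)$. For $y=y_0$, Lemma~\ref{lem:forest} shows that the maximum of $\Omega\xi$ is attained only at index $1$. Hence $[\Omega\xi]_2<\half$.

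Put $\nu=10^{-4}/(1+k_1)$ and $\hat\xi=\xi+\zeta(0,1,\ldots,1)^\top$. Choose $y$ slightly above $y_0$ and a small $\zeta\in(0,\frac18]$ so that $y+\zeta<\half$ and
\begin{equation}\label{eq:profile}
[\Omega\hat\xi]_2<\half<[\Omega\xi]_1\le[\Omega\hat\xi]_1<\half+\tfrac{\omega\nu}{2}.
\end{equation}
Define
\[
\kappa=\frac{y}{1-y}<1,\qquad\chi=\min\big\{\tfrac1{10},\,1-2y-2\zeta\big\}.
\]
Next choose $\alpha\in(0,\frac1{20}]$, and then $\lambda>0$, so that
\begin{gather}
\delta\coloneqq\alpha(\cR-1)(8\cR+1)\le\frac\chi2\min_{j\in\cC}\omega_{1j},\label{eq:delta}\\
\lambda\le\min\Big\{\frac{\delta}{64n},\ \frac{\omega\nu}{10k_1},\ \frac{\chi}{40k_1}\Big\}.\label{eq:lambda}
\end{gather}
Finally, let $\varepsilon>0$ be sufficiently small in terms of the preceding constants. The finitely many requirements on $\varepsilon$ below do not depend on the solution.

With $z\coloneqq x_2/\varepsilon$ and
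\[
F\coloneqq(7+x_1)z+x_1\big(\alpha+\delta+[\Omega x]_1\big),
\]
consider the infection dynamics
\begin{subequations}\label{eq:design}
\begin{align}
\dot x_1&=\lambda\big[-(\alpha+\eta_1)x_1+(1-x_1)z+r_1\big],\label{eq:d1}\\
\dot z&=\tfrac{\lambda\alpha}{8}\big[-8z+(1-x_2)F+r_2\big],\label{eq:d2}\\
\dot x_j&=\lambda\alpha\big[-x_j+(1-x_j)\kappa x_1^2+r_j\big],\quad j\ge3.\label{eq:d3}
\end{align}
\end{subequations}
For $r=\zero$, this is an instance of \eqref{eq:x}, which we call \emph{nominal}. Its recovery parameters are $\gamma_1=\lambda(1+\alpha)$ and $\gamma_j=\gamma^{\min}=\lambda\alpha$ for $j\ne1$. All its transmission rates equal one, and the nonzero entries of $A$ are
\[
a_{12}=\frac\lambda\varepsilon,\quad a_{21}=\frac{\lambda\alpha\varepsilon(\alpha+\delta)}8,\quad a_{22}=\frac{7\lambda\alpha}8.
\]
The remaining infection terms are quadratic forms with nonnegative coefficients, and they define the $B_i$. The nominal $\cR(o)$ is the positive root $s$ of
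\begin{equation}\label{eq:root}
8s^2-7s=\frac{\alpha+\delta}{\alpha+\eta_1}.
\end{equation}
In particular, $\cR_{\max}=\cR$.

All admissible epidemic parameters sufficiently near the nominal ones give a system of the form \eqref{eq:design} with
\begin{equation}\label{eq:near}
\|r\|_\infty\le\varepsilon\|x\|_\infty,\qquad\dot x\ge-2\lambda x
\end{equation}
on $\overline{\mathbf D}$. We analyze all such systems at once.

The higher-order term $x_1z$ in $F$ cancels the saturation in \eqref{eq:d1}, and the term $x_1[\Omega x]_1$ cancels the concern produced by prevalence. Indeed, by \eqref{eq:excess}, the function $W=x_1+8z/\alpha$ satisfies
\begin{equation}\label{eq:W}
\dot W/\lambda=x_1(\delta-\Delta_1-\sigma_1\tilde u_1)-x_2F+r_1+r_2.
\end{equation}

\subsection{Global Disease Eradication}

Fix a solution of \eqref{eq:o} and \eqref{eq:design} satisfying \eqref{eq:near}, and let $Q(t)=\int_0^tx_1$. The letter $K$ denotes constants that may depend on the parameters and the solution, but not on $t$.

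\begin{lemma}[Disagreement implies eradication]\label{lem:balance}
There is a time $t_0$ after which $x\le\hat\xi$ and every $\sigma_j$ with $j\ne1$ is constant. Moreover,
\begin{gather}
\int_0^t\|x\|_1\le K+2nQ(t),\label{eq:total}\\
\Big|\int_0^t\big[x_1(\Delta_1-\delta)+x_2F\big]\Big|\le K+\frac\delta2Q(t).\label{eq:balance}
\end{gather}
If both signs occur in $\cC$ at all large times, then $Q$ is bounded. If $Q$ is bounded, then $x\to\zero$.
\end{lemma}

\begin{proof}
Since $\alpha+\delta\le1$, equations \eqref{eq:d2} and \eqref{eq:d3} give
\[
\dot x_2\le\lambda\alpha(\varepsilon-x_2^2),\quad
\dot x_j\le\lambda\alpha\big(\kappa+\varepsilon-(1+\kappa)x_j\big)
\]
for $j\ge3$. For $\sqrt\varepsilon<\zeta$, it follows that $x\le\hat\xi$ eventually. Then $x_j<\half$ for all $j\ne1$, and by Lemma~\ref{lem:switch}(i) each such $\sigma_j$ changes at most once more.

The same equations give
\begin{equation}\label{eq:linear}
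\begin{aligned}
\dot x_2&\le\tfrac{\lambda\alpha}8\big(-x_2+2x_1+\varepsilon\|x\|_\infty\big),\\
\dot x_j&\le\lambda\alpha\big(-x_j+x_1+\varepsilon\|x\|_\infty\big),\quad j\ge3.
\end{aligned}
\end{equation}
Integrating and summing yields
\[
(1-n\varepsilon)\int_0^t\|x\|_1\le K+(n+1)Q,
\]
and \eqref{eq:total} follows. By \eqref{eq:near}, $|\dot x|\le\dot x+4\lambda x$. Lemma~\ref{lem:tracking} and \eqref{eq:total} therefore give
\[
\int_0^t|\tilde u_1|\le K+16n\lambda Q\le K+\tfrac\delta4Q.
\]
Also, $\int_0^t|r_1+r_2|\le K+4n\varepsilon Q\le K+\frac\delta4Q$. Since $W$ is bounded, integrating \eqref{eq:W} proves \eqref{eq:balance}.

If both signs occur in $\cC$ at a time $t\ge t_0$, then $\Delta_1\ge2\delta$ by \eqref{eq:delta}. If this holds at all large times, then \eqref{eq:balance} gives $\delta Q\le K+\frac\delta2Q$, so $Q$ is bounded. Finally, if $Q$ is bounded, then the Lipschitz function $\|x\|_1$ is integrable by \eqref{eq:total}, so it tends to zero.
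\end{proof}

The main case left to consider is
\begin{equation}\label{eq:case}
o_j(t)<0\quad\text{for all }j\in\cC\setminus\{1\},\ t\ge t_0.
\end{equation}

\begin{lemma}[A switch must occur]\label{lem:trigger}
Suppose that \eqref{eq:case} holds and $Q$ is unbounded. Then there is no half-line on which $\sigma_1=-1$ a.e.
\end{lemma}

\begin{proof}
Otherwise $\Delta_1=0$ for almost all large $t$, and \eqref{eq:balance} gives
\begin{equation}\label{eq:loss}
\int_0^tx_2F\ge\tfrac\delta2Q-K.
\end{equation}
Put $Z=\varepsilon^{-1/3}$, and suppose first that $z\le Z$ for all large $t$. Integrating \eqref{eq:d1} and using \eqref{eq:total} gives $\int_0^t(1-x_1)z\le K+2Q$, so $\int_0^tz\le K+3ZQ$. Since $F\le10Z$ eventually,
\[
\int_0^tx_2F\le K+30\varepsilon^{1/3}Q.
\]
For small $\varepsilon$ this contradicts \eqref{eq:loss}.

Thus $z>Z$ at arbitrarily large times. By \eqref{eq:near}, each such time starts an interval of length $T=\ln(1/\varepsilon)/(12\lambda)$ on which $z\ge\varepsilon^{-1/6}$. Let $\langle\cdot\rangle$ denote the average over a late interval of this kind. Averaging \eqref{eq:d1} and \eqref{eq:d3} gives
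\begin{align*}
\langle1-x_1\rangle&\le\varepsilon^{1/6}\big(2+(\lambda T)^{-1}\big),\\
\langle x_j\rangle&\ge y-2\langle1-x_1\rangle-\varepsilon-(\lambda\alpha T)^{-1},\quad j\ge3.
\end{align*}
Hence $\langle[\Omega x]_1\rangle$ is bounded below by a quantity that tends to $[\Omega\xi]_1>\half$ as $\varepsilon\to0$. On the other hand, all of $\cC$ is skeptical a.e., so
\[
\tfrac{d}{dt}[\Omega u]_1=[\Omega p]_1-u_1\le\half-[\Omega x]_1.
\]
This gives $\langle[\Omega x]_1\rangle\le\half+1/T$, a contradiction for small $\varepsilon$.
\end{proof}

\begin{lemma}[A late switch is permanent]\label{lem:latch}
Suppose that \eqref{eq:case} holds and $Q$ is unbounded. Then community $1$ is concerned at all large times.
\end{lemma}

\begin{proof}
\emph{Step 1: A lower bound on $m_1$.}
Let a prime denote restriction to the indices in $\cC\setminus\{1\}$. By \eqref{eq:case} and $u_1\ge0$, we have $\dot u'\ge\half\one-x'-H'u'$ for $t\ge t_0$. Also, $e^{-H's}\ge0$ and $e^{-H's}\one\le e^{-s}\one$, while \eqref{eq:near} gives $x(t-s)\le e^{2\lambda s}x(t)$. Since $\int_0^\infty e^{-s}(e^{2\lambda s}-1)ds\le4\lambda$, variation of constants yields
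\[
u'(t)\ge(H')^{-1}\big(\half\one-x'(t)\big)-E(t)\one,
\]
where $E(t)=4\lambda\|x(t)\|_\infty+e^{-(t-t_0)}$. The identity $H\Omega=I$ shows that the symmetric matrix $(H')^{-1}$ maps $(w_{1j})_j$ to $(\omega_{1j}/\omega)_j$. Therefore
\begin{equation}\label{eq:m1}
\omega m_1\ge\sum_{j\ne1}\omega_{1j}\big(\half-x_j\big)-k_1E,\qquad t\ge t_0.
\end{equation}

\emph{Step 2: The state at the switch.}
If the lemma fails, there is $t_1\ge t_0+1/(2\lambda)$ with $e^{-(t_1-t_0)}\le\lambda/2$ and $o_1(t_1)<0$. Let $t_2>t_1$ be maximal such that $\sigma_1=-1$ a.e.\ on $[t_1,t_2]$. It is finite by Lemma~\ref{lem:trigger}. On this interval $o_1$ is nonpositive and continuously differentiable, and $o_1(t_2)=0$. Its left derivative at $t_2$ is nonnegative, so $c_1\ge m_1$ there. By \eqref{eq:m1} and \eqref{eq:profile}, at time $t_2$,
\[
\half-5k_1\lambda\le[\Omega x]_1<\half+\tfrac{\omega\nu}2-\omega(1-x_1).
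\]
Thus $x_1(t_2)>1-\nu$ by \eqref{eq:lambda}, and $x_1>\half$ near $t_2$. Lemma~\ref{lem:switch}(ii)--(iii) and the maximality of $t_2$ now show that $o_1>0$ immediately after $t_2$.

We claim that $z(t_2)>2$. Otherwise $z\le2e<6$ on $J=[t_2-\frac1{2\lambda},t_2]$ by \eqref{eq:near}. For $\varepsilon\le\nu$, it follows that
\begin{equation}\label{eq:window}
\dot x_1\le\lambda\big[-\eta_1x_1+6(1-x_1)+\nu\big]\quad\text{on }J.
\end{equation}
Gr\"onwall's inequality, applied backward from $t_2$, gives $1-x_1\le\frac76e^3\nu<25\nu$ on $J$. In particular $x_1\ge\half$ there. By \eqref{eq:node}, $\dot\eta_1\ge x_1-(1+k_1)\eta_1$, so
\[
(1+k_1)\lambda\int_J\eta_1\ge\tfrac14-\lambda\ge\tfrac18.
\]
Integrating \eqref{eq:window} over $J$ gives
\[
-\nu\le-\frac1{16(1+k_1)}+76\nu,
\]
contrary to the definition of $\nu$. This proves the claim.

\emph{Step 3: A trapping region.}
Let $t_3\le\infty$ be the first zero of $o_1$ after $t_2$, and put $Y_j=x_j/(1-x_j)$. By Step 2, the inequalities
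\begin{equation}\label{eq:trap}
z>\max\{2x_1^2,\tfrac12x_1\},\quad Y_j<\tfrac23z,\quad x_j<\tfrac9{10}x_1
\end{equation}
hold at $t_2$ for all $j\ne1$. We show that they hold on $[t_2,t_3)$. Suppose not, and consider the first time at which one of them becomes an equality. At that time $\eta_1\ge\half$ and $\|x\|_\infty=x_1$, and $x_1,z>0$ by \eqref{eq:near}. Since $x_2\le\frac18$, and taking $\varepsilon\le\alpha/2$,
\begin{equation}\label{eq:zrate}
\dot z\ge\tfrac{\lambda\alpha}8\big[-8z+\tfrac78(7z+\alpha x_1)-\varepsilon x_1\big]\ge-\tfrac{15}{64}\lambda\alpha z.
\end{equation}
There are three cases.

If $z=2x_1^2$ or $z=x_1/2$, then $(1-x_1)z\le x_1/2\le\eta_1x_1$. Hence $\dot x_1/x_1\le-\lambda\alpha/2$. By \eqref{eq:zrate}, both $z/x_1$ and $z/x_1^2$ have positive derivative.

If $Y_j=\frac23z$, then $j\ge3$, because $Y_2\le2\varepsilon z$. We have $x_1^2\le\frac34Y_j$ and $x_1\le3Y_j$. Since $x_j\le\half$,
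\begin{align*}
\dot Y_j&\le\lambda\alpha(1+Y_j)\big(-Y_j+x_1^2+2\varepsilon x_1\big)\\
&\le-\lambda\alpha\big(\tfrac14-6\varepsilon\big)Y_j.
\end{align*}
For $\varepsilon<1/384$, \eqref{eq:zrate} shows that $Y_j/z$ has negative derivative.

If $x_j=\frac9{10}x_1$, then $x_1\le\frac59$, and
\[
(1-x_1)z\ge\frac32x_j\frac{1-x_1}{1-x_j}\ge\frac32\cdot\frac9{10}\cdot\frac89\,x_1=\frac65x_1.
\]
Hence $\dot x_1/x_1\ge\lambda(\frac15-\alpha-\varepsilon)\ge\lambda/8$. By \eqref{eq:linear}, $\dot x_j/x_j\le2\lambda\alpha\le\lambda/10$. Thus $x_j/x_1$ has negative derivative.

In each case the sign of the derivative is incompatible with a first equality. This proves \eqref{eq:trap} on $[t_2,t_3)$.

\emph{Step 4: No return.}
On $[t_2,t_3)$ put $s=\min\{x_1,\half\}\ge x_1/2$. By \eqref{eq:trap} and $x\le\hat\xi$, we have $x_j\le(1-\chi)s$ for $j\ne1$. Also, $x_1(t)\ge\half e^{-2\lambda(t-t_2)}$, so $e^{-(t-t_0)}\le\lambda x_1$ and $E\le5\lambda x_1$. The hypothesis $\omega\le\half$ gives $\half-\omega\ge(1-2\omega)s$. Hence \eqref{eq:m1} and \eqref{eq:lambda} yield
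\begin{align*}
\omega(c_1+m_1)&\ge\omega x_1+\half-\omega-\sum_{j\ne1}\omega_{1j}x_j-k_1E\\
&\ge(1-\omega)\chi s-5k_1\lambda x_1\\
&\ge\big(\tfrac\chi4-5k_1\lambda\big)x_1>0.
\end{align*}
By \eqref{eq:node}, $\dot o_1\ge-(1+k_1)o_1$ on $(t_2,t_3)$. Therefore $t_3=\infty$, and community $1$ is concerned at all large times.
\end{proof}

We can now prove the main result.

\begin{theorem}[Eradication caused by higher-order transmission]\label{thm:eradication}
Fix an opinion graph with $\omega_*\le\half$ and a number $\cR>1$. There is an open set $\mathcal U$ of positive epidemic parameters satisfying Assumption~\ref{ass:basic}, containing a point with $\cR_{\max}=\cR$, such that the following hold throughout $\mathcal U$:
\begin{enumerate}[label=(\roman*)]
\item system~\eqref{eq:model} is self-eradicating;
\item along each solution with $x(0)\ne\zero$, the infection eventually decays exponentially, and the opinions converge to a profile with both concerned and skeptical communities;
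\item if all $B_i$ are replaced by zero and nothing else is changed, then $\liminf_{t\to\infty}\|x(t)\|_\infty>0$ for every solution with $x(0)\ne\zero$ that starts sufficiently near $(\zero,-\half\one)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal U$ be the intersection of a small open neighborhood of the nominal parameters with the interior of the admissible parameter set. Then $\cR_{\max}>1$ and \eqref{eq:near} hold on $\mathcal U$. Rescaling $A$ at a point of $\mathcal U$ sufficiently near the nominal one gives a point of $\mathcal U$ with $\cR_{\max}=\cR$.

(i) By Lemma~\ref{lem:balance}, it suffices to show that $Q$ is bounded. Suppose that it is not. By the same lemma, the communities in $\cC\setminus\{1\}$ have a common sign for $t\ge t_0$. If they are concerned, then $p_j\le\hat\xi_j-\half$ for all $j\in\cC$, including $j=1$. By \eqref{eq:profile},
\[
\tfrac d{dt}[\Omega u]_2=[\Omega p]_2-u_2\le[\Omega\hat\xi]_2-\half<0,
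\]
which is impossible because $u$ is bounded. Hence \eqref{eq:case} holds. By Lemma~\ref{lem:latch}, both signs then occur in $\cC$ at all large times. Lemma~\ref{lem:balance} shows that $Q$ is bounded, a contradiction.

(ii) There are finitely many healthy equilibria, and they do not depend on the epidemic parameters. At each of them $\eta_1^*=\Delta_1$ by \eqref{eq:excess}. This is zero if the signs in $\cC$ agree, and at least $2\delta$ otherwise. By \eqref{eq:root}, the nominal $\cR(o^*)$ is greater than one in the first case and less than one in the second. We shrink the neighborhood so that these strict inequalities hold on $\mathcal U$.

If $x(0)\ne\zero$, then $x(t)\gg\zero$ for $t>0$, because $A$ and the transmission rates are positive. By Proposition~\ref{prop:limit}, the limit is of the second kind. Thus $\dot x=M(t)x$ with $M(t)$ converging to the Hurwitz matrix $-\mathcal D(o^*)+\mathcal B_1(o^*)A$, which gives exponential decay.

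(iii) Deleting the HOIs replaces $F$ by $7z+(\alpha+\delta)x_1$ and $\kappa$ by zero in \eqref{eq:design}. For a small enough neighborhood, the new errors still satisfy \eqref{eq:near}. Put $\bar z=2(\alpha+\delta)$, and define $\bar x$ by
\[
\bar x_1=\frac{\bar z}{\bar z+\alpha/2},\quad\bar x_2=\varepsilon\bar z,\quad\bar x_j=2\varepsilon\ \ (j\ge3).
\]
For small $\varepsilon$, we have $\dot x_i<0$ whenever $x\le\bar x$ and $x_i=\bar x_i$. Moreover,
\[
\zero\ll\Omega\bar x\le(\omega\bar x_1+2\varepsilon)\one\ll\half\one.
\]
While all communities are skeptical, $\dot\eta=x-H\eta$. The set $\{x\le\bar x,\ \eta\le\Omega\bar x\}$ is therefore positively invariant. It is a neighborhood of $(\zero,-\half\one)$ in $\overline{\mathbf D}$ in which all communities are skeptical. The last statement of Theorem~\ref{thm:persistence} completes the proof.
\end{proof}

Theorems~\ref{thm:persistence} and~\ref{thm:eradication} together answer the question of the Introduction.

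\begin{corollary}[Exact criterion]\label{cor:criterion}
An undirected opinion graph admits a self-eradicating choice of epidemic parameters if and only if
\[
\min_{i\in[n]}\big[(I+L)^{-1}\big]_{ii}\le\half.
\]
\end{corollary}

\begin{remark}[Scope]
The opinion graph in Theorem~\ref{thm:eradication} is arbitrary subject to $\omega_*\le\half$, but the epidemic parameters are designed. They involve nonsymmetric contact weights, separated time scales, and the repeated-index quadratic terms allowed in \cite{samadi}. Part (iii) shows that HOIs are responsible for eradication in these systems. It does not assert that no other, purely pairwise, system is self-eradicating.
\end{remark}

\section{The Homogeneous Setting}\label{sec:homogeneous}

Theorem~\ref{thm:eradication} shows that disagreement can suppress diseases with arbitrarily large $\cR_{\max}$. We now determine how much protection it can give when the communities are alike.

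\begin{assumption}\label{ass:homogeneous}
For all $i$, $\gamma_i=\bar\gamma$ and $\beta_{i1}=\bar\beta_1>0$. Moreover, $A\one=A^\top\one=a\one$ for some $a>0$.
\end{assumption}

No condition is imposed on the HOIs. The reproduction number at neutral opinions is
\[
\cR(\zero)=a\,\frac{\bar\beta_1+\beta_1^{\min}}{\bar\gamma+\gamma^{\min}}.
\]
We use the Friedland--Karlin inequality \cite{friedland}: if $P$ is doubly stochastic and $d_1,\ldots,d_n>0$, then
\[
\rho\big(\diag(d)P\big)\ge(d_1\cdots d_n)^{1/n}.
\]

\begin{theorem}[Limit of protection by disagreement]\label{thm:neutral}
Under Assumption~\ref{ass:homogeneous}:
\begin{enumerate}[label=(\roman*)]
\item on every opinion graph, every healthy equilibrium satisfies $\cR(o^*)\ge\cR(\zero)$;
\item if $\cR(\zero)>1$, then no solution with $x(0)\gg\zero$ satisfies $x(t)\to\zero$;
\item for fixed rates and fixed $a$, the unweighted complete opinion graph has a healthy equilibrium with no zero opinion and $\cR(o^*)\le\cR(\zero)+O(1/n)$, uniformly in $A$.
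\end{enumerate}
\end{theorem}

\begin{proof}
Put
\[
\theta_\beta=\frac{\bar\beta_1-\beta_1^{\min}}{\bar\beta_1+\beta_1^{\min}}\in[0,1],\quad
\theta_\gamma=\frac{\bar\gamma-\gamma^{\min}}{\bar\gamma+\gamma^{\min}}\in[0,1),
\]
and, for $s\in[0,1)$,
\[
G(s)=\ln\frac{1+\theta_\beta(1-2s)}{1-\theta_\gamma(1-2s)}.
\]
Let $S$ and $h$ be as in Proposition~\ref{prop:limit}(i). Since $h_i>0$ on $S$, we have $\eta_i^*<1$ for all $i$. Thus
\[
\cR(o^*)=\cR(\zero)\,\rho\big(\diag(e^{G(\eta_i^*)})A/a\big).
\]
By the Friedland--Karlin inequality, (i) follows once we show that $\sum_iG(\eta_i^*)\ge0$ on each component of the opinion graph.

On a component disjoint from $S$, we have $\eta^*_i=0$ and $G(0)\ge0$. Restrict all sums to one of the other components, where $h_i\in(0,\half]$. The function $\varphi(s)=G(s)/s$ is nonincreasing on $(0,\half]$, because $G$ is nonnegative and nonincreasing there. Hence
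\[
\sum_i\varphi(h_i)[Lh]_i=\sum_{i<j}w_{ij}\big(\varphi(h_i)-\varphi(h_j)\big)(h_i-h_j)\le0.
\]
Since $Lh=\one_S-h$, this says that $\sum_{i\notin S}G(h_i)\ge\sum_{i\in S}(1-h_i)\varphi(h_i)$. Therefore
\[
\sum_iG(\eta_i^*)\ge\sum_{i\in S}\frac{(1-h_i)G(h_i)+h_iG(1-h_i)}{h_i}.
\]
With $\tau=1-2h_i\in[0,1)$, the numerator equals $\Psi(\theta_\beta)-\Psi(-\theta_\gamma)$, where
\[
\Psi(\theta)=\tfrac{1+\tau}2\ln(1+\theta\tau)+\tfrac{1-\tau}2\ln(1-\theta\tau).
\]
It is nonnegative, since $\Psi'(\theta)=\tau^2(1-\theta)/(1-\theta^2\tau^2)\ge0$ on $[-1,1]$. This proves (i), and (ii) follows from Proposition~\ref{prop:limit}(ii).

For the complete graph, $\Omega=(I+\one\one^\top)/(n+1)$. Any set $S$ of size $\lfloor n/2\rfloor-1$ gives $h\ll\half\one$, and hence a healthy equilibrium with $0<|o_i^*|\le2/(n+1)$. Bounding the spectral radius by the largest row sum proves (iii).
\end{proof}

The condition for instability of all healthy equilibria away from the switching surfaces in \cite{she,samadi} is $\cR_{\min}>1$. Under Assumption~\ref{ass:homogeneous}, Theorem~\ref{thm:neutral} replaces it by the weaker condition $\cR(\zero)>1$. By (iii), if $\cR(\zero)<1$, then large complete opinion graphs have a healthy equilibrium with $\cR(o^*)<1$.

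\section{Examples}\label{sec:examples}

\emph{Unweighted graphs.} An isolated community has $\omega_{ii}=1$, and the endpoints of an isolated edge have $\omega_{ii}=2/3$. The center of a path with three vertices has $\omega_{ii}=1/2$. Adding edges increases $L$ in the positive semidefinite order, so it cannot increase any $\omega_{ii}$. By Corollary~\ref{cor:criterion}, an unweighted graph admits self-eradication exactly when some vertex has degree at least two.

On the three-vertex path with center $1$, the only healthy profiles are $-\half\one$ and $(0,-\frac14,-\frac14)^\top$. In the systems of Theorem~\ref{thm:eradication}, every solution with $x(0)\ne\zero$ approaches the second one, which lies on a switching surface.

\emph{Complete graphs.} If all weights equal $w$, then $\omega_*=(1+w)/(1+nw)$. Self-eradication is possible exactly when $(n-2)w\ge1$. In particular, it never occurs with fewer than three communities.

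\emph{Homogeneous rates.} Under Assumption~\ref{ass:homogeneous}, take $\gamma^{\min}=1$, $\bar\gamma=3$, $a\beta_1^{\min}=0.3$, and $a\bar\beta_1=4.5$. Full concern would give $\cR_{\min}=0.1$. Nevertheless, $\cR(\zero)=1.2$, so on no opinion graph does the disease die out from $x(0)\gg\zero$.

\section{Conclusion}\label{sec:conclusion}

In the HOI-SIOS model with an undirected opinion graph, $\cR_{\max}\le1$ is necessary for global eradication precisely when every diagonal entry of the forest matrix exceeds $1/2$. On every other graph, suitably placed higher-order transmission can turn a persistent epidemic into one that dies out from all initial conditions, by forcing a permanent disagreement. For homogeneous rates and pairwise contacts with equal row and column sums, such disagreement protects no better than universal neutrality. We have not determined which opinion graphs admit self-eradication with pairwise transmission alone, or with symmetric contact weights.

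\end{document}
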